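# Efficient Estimation of Bivariate Mutual Information without Smoothness under a Relaxed Total Positivity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rank-based estimator of the mutual information between two real random variables is shown to be asymptotically efficient with no smoothness assumption. Two conditions are placed on the density $r$ of the joint law with respect to the product of its marginals. First, $re^{\psi}$ is totally positive of order two for some distribution function $\psi$ of a finite measure. Second, $\mathbb E\,r(X,Y)^s<\infty$ for some $s>1/2$. The marginals are arbitrary, and $r$ may vanish, jump or be unbounded. The threshold $1/2$ cannot be lowered: for $s\le 1/2$ the minimax risk is $n^{-s}$ up to logarithmic factors. If total positivity is replaced by stochastic monotonicity, no estimator is uniformly consistent. The estimator prunes an additive expansion of the mutual information term by term, and then corrects for information held at scales too fine for a histogram. Its pruning stage satisfies an oracle inequality for every bivariate law with finite mutual information.

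**Index Terms**

Mutual information, tree-structured partitions, complexity regularization, total positivity, asymptotic efficiency, minimax rates.

## I. Introduction

Let $(X,Y)$ have law $P$ on $\mathbb R^2$, and let $Q=P_X\times P_Y$. Write $Pf=\int f\,dP$, and let $P_n$ be the empirical measure of $n$ i.i.d. observations. When the mutual information (MI) is finite, it equals
$$I=D(P\|Q)=P\iota,\qquad \iota=\log r,\qquad r=dP/dQ .$$
An observer who knew $\iota$ would report $P_n\iota$, whose variance is $V(P)/n$ with $V(P)=\operatorname{Var}_P\iota$. This work gives conditions under which that observer can be matched from the data alone.

Darbellay and Vajda [1] estimated MI on adaptive partitions. Silva and Narayanan [2] grow a tree-structured partition (TSP) by statistically equivalent splits and prune it with a complexity penalty. They prove an oracle inequality and density-free strong consistency in every dimension, with an explicit rate under independence. Gonzalez *et al.* [3] show that under independence the pruned tree eventually collapses to its root. These TSP estimates depend only on ranks and assume no smoothness, but the results give no limit distribution for a dependent pair.

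Sharp results for entropy and MI rest on other assumptions. Laurent [4] and Kandasamy *et al.* [5] treat smooth densities bounded away from zero. Berrett *et al.* [6] obtain efficiency with unbounded supports by controlling derivatives relative to the density. Han *et al.* [7] find minimax rates over Lipschitz balls, and Singh and Póczos [8] treat Gaussian copulas. For totally positive laws, Hütter *et al.* [9] obtain rates for estimating Hölder-smooth densities. To our knowledge, no efficient MI estimator was available under total positivity and a moment condition alone.

### A. The Class of Distributions and the Results

A function $f\ge0$ is *totally positive of order two* (TP2) [10] if
$$f(x,y)f(x',y')\ge f(x,y')f(x',y)\qquad (x<x',\ y<y').$$

**Definition 1:** For $s\in(0,1)$ and $M\ge2$, $\mathcal P(s,M)$ is the set of laws $P\ll Q$ such that:

1. for some version of $r$, $re^\psi$ is TP2, where $\psi$ is the distribution function of a measure on $\mathbb R^2$ with mass at most $M$;
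2. $Pr^s\le M$.

Condition 1 limits only the negative part of $\partial^2\log r/\partial x\partial y$. It holds with $\psi=0$ for any input to any channel with monotone likelihood ratio. Each of the following laws belongs to some $\mathcal P(s,M)$ with $s>1/2$.

- Any positive $C^2$ density $p$ on a compact rectangle. Here $\psi$ has density $(\partial_{xy}\log p)_-$, and the dependence need not be monotone.
- Any pair $Y=X+N$, where $N$ is independent of $X$ with a log-concave density $f$, and $\mathbb E|X|^a<\infty$ for some $a>1$. Indeed, $f(y-x)$ is TP2, and $Pr^s\le\|f\|_\infty^s\int p_Y^{1-s}<\infty$ for $s<a/(1+a)$ by Hölder's inequality. The input may be discrete or singular, and the noise may be uniform or exponential.

The main result, Theorem 3, gives a single estimator $\tilde I_n$, which uses neither $s$ nor $M$, such that for every $s\in(1/2,1)$,
$$\sup_{P\in\mathcal P(s,M)}\sqrt n\;\mathbb E\,|\tilde I_n-P_n\iota|\longrightarrow0 .$$
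Theorem 4 shows that the resulting variance $V(P)$ is optimal. Theorems 2 and 4 give the minimax rate $n^{-s}$, up to logarithms, for $s\le1/2$. Theorem 1 is an oracle inequality that requires only $I<\infty$.

Several ingredients come from earlier work. The overlapping $2\times2$ tables are those used by Ma and Mao [11] to test independence. Termwise thresholding follows Donoho and Johnstone [12] and Kolaczyk and Nowak [13]. Products of neighboring responses appear in Devroye *et al.* [14]. Signed weights that resolve scales below the sampling resolution go back to Good and Toulmin [15], and related polynomial methods are developed in [16], [17]. The main new steps are a variation inequality for TP2 laws (Lemma 4) and the edge correction of Section III-B.

Section II introduces the expansion, and Section III defines the estimators. Sections IV–VI prove the upper bounds, and Section VII gives the lower bounds. Section VIII concludes. Several proofs are deferred to the appendices.

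## II. Marginal Trees and an Additive Expansion

Logarithms are natural and $n$ is large. The constants $c,C>0$ may change from line to line. They depend only on $s$ and $M$, and they are absolute in Sections II–IV.

All procedures use ranks, with ties broken by independent uniform tags. This amounts to applying the randomized probability transform to each coordinate, which leaves the value of $\iota$ at each observation unchanged. We therefore assume that both marginals are uniform on $[0,1]$. After composition with the quantile functions, $\psi$ still has values in $[0,M]$, is nondecreasing in each variable, and has nonnegative mixed differences. Only these properties of $\psi$ are used.

Besides the $n$ observations, we use an independent *pilot* sample of size $n_0=\lceil n/\log n\rceil$, with empirical measure $P^0$. The total sample size is $n(1+o(1))$. Put
$$\beta=(\log n)^3/n,\qquad L=\lfloor\log_2(1/\beta)\rfloor .$$

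On each axis, the *nodes* of depth $j\le L$ are the $2^j$ intervals cut by the pilot order statistics of ranks $\lfloor kn_02^{-j}\rfloor$, $0<k<2^j$. For the analysis only, the two trees are continued below depth $L$ by midpoint splits. The left and right children of $A$ are $A_0$ and $A_1$.

The relative Vapnik–Chervonenkis inequality [18, Th. 5.1] shows that, with probability at least $1-n^{-3}$, every rectangle $R$ satisfies
$$|P^0(R)-P(R)|\le C\Big(\sqrt{P(R)/n}\,\log n+(\log n)^2/n\Big). \tag{1}$$
Call such a pilot *regular*. It gives
$$\big|P_X(A)-2^{-j}\big|\le C\sqrt{2^{-j}/n}\,\log n\qquad(\operatorname{depth}A=j\le L), \tag{2}$$
and likewise for $Y$. Thus at every depth $j$, each node has mass between $\frac45 2^{-j}$ and $\frac65 2^{-j}$.

A *window* is a product $R=A\times B$ of an $X$-node and a $Y$-node. Let $\mathcal R_j$ be the set of windows with both depths less than $j$. The *table* of $R$ is $p_{ab}=P(A_a\times B_b)/P(R)$, for $a,b\in\{0,1\}$. Define
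$$\ell_R=\sum_{a,b}\mathbb 1_{A_a\times B_b}\log\frac{p_{ab}}{p_{a\cdot}\,p_{\cdot b}},\qquad \delta_R=P\ell_R\ge0,$$
with both equal to zero if $P(R)=0$. Thus $\delta_R$ is $P(R)$ times the MI of the table.

Let $\iota_{j,k}=\log(P(R)/Q(R))$ on each window $R$ of depths $(j,k)$. On that window, $P$-a.s.,
$$\ell_R=\iota_{j+1,k+1}-\iota_{j+1,k}-\iota_{j,k+1}+\iota_{j,k}.$$
Since $\iota_{j,0}=\iota_{0,k}=0$, telescoping and the convergence of MI along refining grids give
$$\sum_{R\in\mathcal R_L}\ell_R=\iota_{L,L},\qquad \sum_R\delta_R=I. \tag{3}$$
Write $e_L=\sum_{R\notin\mathcal R_L}\delta_R=I-P\iota_{L,L}$.

## III. The Complexity-Penalized Scheme

### A. Term-by-Term Pruning

Let $\hat\delta_R$ be $\delta_R$ computed from $P_n$, and set $\lambda=8\log(n+1)/n$. We apply the penalized information maximization of [2] to arbitrary sets of windows:
$$\hat I_n=\max_{\mathcal S\subset\mathcal R_L}\Big\{\sum_{R\in\mathcal S}\hat\delta_R-\lambda|\mathcal S|\Big\}=\sum_{R\in\mathcal R_L}(\hat\delta_R-\lambda)_+ .$$
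Each observation lies in $L^2$ windows, so $\hat I_n$ takes $O(n\log^2n)$ operations.

### B. Edge Correction

To motivate the second stage, suppose that the support has a sharp curved edge. The edge meets about $\sqrt n$ squares of side $n^{-1/2}$. Each holds $O(1)$ observations and information of order $1/n$. Pruning discards these terms, although their sum has the order of the sampling error.

An $X$-node $A$ of depth $j$ is called *quiet* if
$$n^{0.49}\le2^j\le n^{0.51}\quad\text{and}\quad \sup_y\big|P^0(A_1\times[0,y])-P^0(A_0\times[0,y])\big|\le n^{-0.7}.$$
Let $\mathcal Q$ be the set of quiet nodes. It depends only on the pilot.

Let $\mathsf L_i$ be the Laguerre polynomials. For an integer $d\ge0$, define
$$p_d=\sum_{i=0}^d(d+1-i)\mathsf L_i,\qquad W_d(x)=\frac{e^{-x}p_d(x)^2}{\sum_{i=1}^{d+1}i^2}=e^{-x}\sum_{a=1}^{2d+1}w_d(a)\frac{x^{a-1}}{(a-1)!}.$$
The last equality defines the weights $w_d(a)$, which are zero for $a>2d+1$. By orthonormality, $W_d$ is a probability density on $[0,\infty)$.

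The generalized Laguerre polynomials $\mathsf L^{(1)}_i=\sum_{l\le i}\mathsf L_l$ are orthogonal for the weight $xe^{-x}$, with squared norms $i+1$. Since $p_d=\sum_{i\le d}\mathsf L_i^{(1)}$, we obtain the first part of
$$\int_0^\infty xW_d(x)\,dx=\frac3{2d+3},\qquad 1\le\|w_d\|_1\le e^{Cd}. \tag{4}$$
For the second part, the weights sum to one. The $a$th derivative of $\mathsf L_i$ at zero is $(-1)^a\binom ia$, so Leibniz's rule gives the upper bound.

Put $\nu=n/2$. Draw $N\sim\mathrm{Poisson}(\nu)$ independently, and keep the first $\min(N,n)$ observations. For $A\in\mathcal Q$ of depth $j$, list the kept points with $X\in A$ in increasing order of $Y$. Label the $i$th point $\sigma_i=-1$ or $+1$ according as its $X$ lies in $A_0$ or $A_1$. Set $\sigma_i=0$ past the end of the list. With $T=T_A=\lceil n^{0.98}2^{-j}\rceil$, define
$$U_{m,d}=\sum_{\substack{i_1<\dots<i_m\\ i_1\le T}}\sigma_{i_1}\cdots\sigma_{i_m}\prod_{l=2}^m w_d(i_l-i_{l-1}).$$

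Let $K=\lfloor(\log n)^{2/5}\rfloor$. Put $d_k=K$ for $k\le K$ and $d_k=0$ for $k>K$, and set
$$\Phi_A^\uparrow=\sum_{k\ge1}c_kU_{2k,d_k},\qquad c_k=\frac1{2k(2k-1)}.$$
Define $\Phi_A^\downarrow$ in the same way from the decreasing order of $Y$, and let $\hat J_A=(\Phi_A^\uparrow+\Phi_A^\downarrow)/\nu$. The final estimator is
$$\tilde I_n=\sum_{\substack{A\times B\in\mathcal R_L\\ A\notin\mathcal Q}}(\hat\delta_{A\times B}-\lambda)_+\;+\;\sum_{A\in\mathcal Q}\hat J_A .$$

By (4), $|\Phi_A^\uparrow|,|\Phi_A^\downarrow|\le Te^{CK^2}=Tn^{o(1)}$. Hence $|\hat I_n|,|\tilde I_n|\le n$, and irregular pilots and the event $N>n$ contribute negligibly to the risks below. In the proofs we condition on a regular pilot and compute $\hat J_A$ from the full Poisson sample.

## IV. An Oracle Result

Let $\mathcal F_k$ be the set of probability laws whose density with respect to $Q$ has the form
$$u(x)v(y)\prod_{i=1}^k a_i^{\mathbb 1_{R_i}(x,y)}.$$
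Here $u,v\ge0$ are measurable, $a_i\ge0$, $0^0=1$, and the $R_i$ are axis-parallel rectangles that may overlap.

**THEOREM 1:** For every law on $\mathbb R^2$ with $I<\infty$, conditionally on a regular pilot,
$$\mathbb E|\hat I_n-P_n\iota|\le2\inf_{k\ge0}\ \inf_{P'\in\mathcal F_k}\big\{D(P\|P')+C(k+1)\beta\big\}.$$

If the $R_i$ form a partition $\pi$, the choice $u=v=1$ and $a_i=P(R_i)/Q(R_i)$ makes $D(P\|P')$ equal to the approximation error $I-I(\pi)$ of [2]. For scalar variables, $\hat I_n$ therefore competes with every TSP and with every additive ensemble of trees for $\log r$.

### A. Proof of Theorem 1

Suppose that $\ell$ is integrable and $Pe^{-\ell}\le1$. Then $\xi=nP_n\ell$ satisfies $\mathbb Ee^{-\xi}\le1$. The inequalities $(\xi-1)_+\le\xi+e^{-\xi}-1$ and $\xi_-\le e^{-\xi}$ give
$$\mathbb E(P_n\ell-1/n)_+\le P\ell,\qquad \mathbb E|P_n\ell|\le P\ell+2/n. \tag{5}$$
This applies to $\iota-\iota_{L,L}$ and to any sum of $\ell_R$ over disjoint windows.

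**LEMMA 1:** For every $\mathcal G\subset\mathcal R_L$ determined by the pilot,
$$\mathbb E\Big|\sum_{R\in\mathcal G}\big[(\hat\delta_R-\lambda)_+-P_n\ell_R\big]\Big|\le2\sum_{R\in\mathcal G}\min(\delta_R,\lambda)+C\beta .$$

*Proof:* Let $\hat p$ be the empirical table, and put $\varepsilon_R=P_n(R)D(\hat p\|p)$. The difference $\hat\delta_R-P_n\ell_R$ equals $\varepsilon_R$ minus the two corresponding terms for the marginals of the table. Each of those lies in $[0,\varepsilon_R]$, so $|\hat\delta_R-P_n\ell_R|\le\varepsilon_R$.

Condition on the count in $R$. The $\chi^2$ bound and the method of types yield
$$\mathbb E\varepsilon_R\le3/n,\qquad \mathbb P(n\varepsilon_R>u)\le(n+1)^3e^{-u}.$$
A window with $\delta_R>\lambda$ therefore contributes at most $\lambda+3/n\le2\lambda$. For the other windows, (5) gives
$$\mathbb E(\hat\delta_R-\lambda)_+\le \mathbb E\Big(\varepsilon_R-\tfrac{7\log(n+1)}n\Big)_++\mathbb E\big(P_n\ell_R-\tfrac1n\big)_+\le n^{-5}+\delta_R .$$
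There are at most $n^2$ such windows. Group their linear terms by the $L^2$ pairs of depths and apply (5) to each group. These terms contribute at most $\sum\delta_R+2L^2/n$. □

Together with (3) and (5), the lemma gives
$$\mathbb E|\hat I_n-P_n\iota|\le2\sum_{R\in\mathcal R_L}\min(\delta_R,\lambda)+e_L+C\beta. \tag{6}$$

Fix $P'\in\mathcal F_k$ with $D(P\|P')<\infty$. Let $\mathcal U$ be the set of windows whose interior contains no corner of any $R_i$. On such a window, each $\mathbb 1_{R_i}$ depends a.e. on one coordinate only, so $P'$ is a product measure there. We claim that
$$\sum_{R\in\mathcal U}\delta_R\le D(P\|P'). \tag{7}$$

By data processing and monotone convergence, we may quantize both axes at a finite depth. For $R=A\times B\in\mathcal U$, form $P^R$ by replacing the conditional law of $P$ on $R$ with the product of its marginals. Then $\log(P^R/P')$ is additive in $x$ and $y$ on $R$, so it has the same integral under $P$ and $P^R$. Applying (3) inside $R$,
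$$D(P\|P')=D(P\|P^R)+D(P^R\|P')=\sum_{R'\subset R}\delta_{R'}+D(P^R\|P').$$

Under $P^R$, the windows inside $R$ carry zero information, and every other table is unchanged. To see the latter, suppose that $A'\times B'$ meets $R$ without lying inside it, say with $A'\supsetneq A$. Each of its quadrants meets $R$ in a possibly empty set of the form $A\times B''$, whose mass is preserved. Repeating the operation over $\mathcal U$ therefore collects each $\delta_R$, $R\in\mathcal U$, exactly once. This proves (7).

Each corner is interior to at most $L^2$ windows of $\mathcal R_L$, which cost $L^2\lambda\le C\beta$ in (6). Also, $\sum_B\delta_{A\times B}\le P_X(A)\log2$, and symmetrically in $Y$. Hence the deeper windows around a corner cost at most $C2^{-L}\le C\beta$. Substitution in (6) completes the proof. □

## V. Convergence Rates without Smoothness

**THEOREM 2:** For $0<s\le1/2$,
$$\sup_{P\in\mathcal P(s,M)}\mathbb E|\hat I_n-I|\le C\beta^s\log n .$$

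The proof studies one vertical strip at a time. The estimates of the next subsection hold for every $s\in(0,1)$ and are also used in Section VI.

### A. The Information in a Strip

Fix $P\in\mathcal P(s,M)$ and an $X$-node $A$ of depth $j$ with endpoints $x_0<x_1$. Set
$$f_a(y)=\int_{A_a}r(x,y)\,dx,\qquad d\mu=(f_0+f_1)\,dy,\qquad \eta=\frac{f_1}{f_0+f_1},\qquad g=2\eta-1 .$$
Let $\bar\eta$ and $\bar g$ be the $\mu$-averages of $\eta$ and $g$, and put $h=g-\bar g$. Regularity gives $|\bar g|\le1/5$. With $\mathrm{kl}$ denoting binary divergence, the chain rule gives
$$J_A:=\sum_B\delta_{A\times B}=\int\mathrm{kl}(\eta,\bar\eta)\,d\mu\le C\int h^2d\mu .$$

The function $\psi_A(y)=\psi(x_1,y)-\psi(x_0,y)$ is nonnegative and nondecreasing. Put $\omega_A=\psi_A(1)$. At each depth, $\sum_A\omega_A\le M$.

Integrating Condition 1 over $A_0\times A_1$ gives, for $y<y'$,
$$f_0(y)f_1(y')e^{\psi_A(y')}\ge f_0(y')f_1(y)e^{\psi_A(y)} .$$
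After a change on a $\mu$-null set, we may therefore write
$$\operatorname{logit}\eta=\theta-\psi_A,\qquad\theta:[0,1]\to[-\infty,\infty]\ \text{nondecreasing}. \tag{8}$$

For an integer $m\ge1$, let $G_m(x)=\operatorname{sgn}(x)|x|^m$. The map $u\mapsto G_m(\tanh(u/2))$ is nondecreasing and 1-Lipschitz. Hence
$$G_m\circ g\ \text{ has downward variation at most }\omega_A\text{ and total variation at most }C, \tag{9}$$
uniformly in $m$. Define
$$\tau_A=\sup_y\Big|\int_0^yh\,d\mu\Big|,\qquad\rho_A=\int|h|\,d\mu+P_X(A)\,\omega_A .$$
Integration by parts and (9) with $m=1$ give $\int h^2d\mu\le C\tau_A$. Consequently,
$$J_A\le C\tau_A,\qquad \tau_A\le\rho_A\le C2^{-j}. \tag{10}$$

**LEMMA 2:** For $0<\gamma\le s$ and every $j\ge0$,
$$\sum_{\operatorname{depth}A=j}\rho_A^\gamma\le C_\gamma\,2^{j(1-2\gamma)},$$
where $C_\gamma$ depends only on $\gamma$ and $M$. (See Appendix I.)

**LEMMA 3:** Let $b_A=\sum_{\operatorname{depth}B<L}\min(\delta_{A\times B},\lambda)$. Then $b_A\le C\beta^{1-\gamma}\rho_A^\gamma$ for every $\gamma\in[1/3,1]$. (See Appendix II.)

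By (10) and Lemma 2, the sum of $J_A$ at depth $j$ is at most $C2^{-j(1-s)}2^{j(1-2s)}=C2^{-js}$. The class is symmetric in $X$ and $Y$, so
$$e_L\le C\beta^s. \tag{11}$$

### B. Proof of Theorem 2

For $s\le1/2$, Lemma 3 and (10) give $b_A\le C\beta^{1/2}2^{-j(1/2-s)}\rho_A^s$. By Lemma 2, depth $j<L$ contributes at most $C\beta^{1/2}2^{j(1/2-s)}\le C\beta^s$ to the sum in (6). Now use (11). Finally, $Pe^{-\iota}\le1$ and $Pe^{s\iota}\le M$ give $V(P)\le C$, so $\mathbb E|P_n\iota-I|\le Cn^{-1/2}$. □

## VI. Asymptotic Efficiency

**THEOREM 3:** For $1/2<s<1$ and $M\ge2$,
$$\sup_{P\in\mathcal P(s,M)}\mathbb E\,|\tilde I_n-P_n\iota|\le\frac{C}{\sqrt n\,(\log n)^{1/5}} .$$
In particular, $\sqrt n(\tilde I_n-I)$ converges in law to $\mathcal N(0,V(P))$ for every $P\in\mathcal P(s,M)$.

The theorem yields two-sided confidence intervals, and the estimator remains consistent outside the class.

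**COROLLARY 1:**

1. There is a rank statistic $\hat V_n$ such that $\sqrt{n/\hat V_n}\,(\tilde I_n-I)$ converges in law to $\mathcal N(0,1)$ whenever $P\in\mathcal P(s,M)$, $s>1/2$ and $V(P)>0$.
2. For every law on $\mathbb R^2$ with $I<\infty$, $\mathbb E|\tilde I_n-I|\to0$.

(See Appendix III.)

### A. Proof of Theorem 3

Call a quantity *negligible* if it is $O(n^{-1/2-c})$ uniformly over the class.

By Lemma 2, the sum of $\min(\rho_A,t)$ at depth $j$ is at most $\min\{2^jt,\ Ct^{1-s}2^{j(1-2s)}\}$. Since $s>1/2$, splitting the sum over $j$ at $2^j=t^{-1/2}$ gives
$$\sum_A\min(\rho_A,t)\le C\sqrt t\qquad(t>0). \tag{12}$$

For $n^{0.49}\le2^j\le n^{0.51}$, (1) and (2) show that the pilot statistic defining $\mathcal Q$ is within $Cn^{-0.745}\log n$ of $\tau_A$. Thus nonquiet nodes at these depths have $\rho_A\ge n^{-0.7}/2$. For the quiet nodes, (12) gives
$$\max_{A\in\mathcal Q}\tau_A\le2n^{-0.7},\qquad\sum_{A\in\mathcal Q}\tau_A\le Cn^{-0.35}. \tag{13}$$

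Let $\mathcal G=\{A\times B\in\mathcal R_L:A\notin\mathcal Q\}$ and $\ell_{\mathcal Q}=\sum_{R\in\mathcal R_L\setminus\mathcal G}\ell_R$. By (3),
$$\begin{aligned}\tilde I_n-P_n\iota={}&\sum_{R\in\mathcal G}\big[(\hat\delta_R-\lambda)_+-P_n\ell_R\big]-P_n(\iota-\iota_{L,L})\\&+\Big[\sum_{A\in\mathcal Q}J_A-P_n\ell_{\mathcal Q}\Big]+\sum_{A\in\mathcal Q}(\hat J_A-J_A).\end{aligned} \tag{14}$$

*Step 1: The first three terms.* By Lemma 1, the first term is controlled by the sum of $b_A$ over nonquiet nodes. We apply Lemmas 2 and 3 in three ranges.

- For $2^j<n^{0.49}$, take $\gamma=1/3$. The total is at most $C\beta^{2/3}n^{0.49/3}$.
- For $2^j>n^{0.51}$, take $\gamma=s$. The total is at most $C\beta^{1-s}n^{0.51(1-2s)}$.
- At the remaining depths, nonquiet nodes satisfy $\rho_A^{1/3}\le Cn^{0.7/6}\rho_A^{1/2}$. The total is at most $CL\beta^{2/3}n^{0.7/6}$.

Apart from logarithms, these bounds are $n^{-1/2-1/300}$, $n^{-1/2-(2s-1)/100}$ and $n^{-0.55}$. All are negligible. The second term of (14) is negligible in $L_1$ by (5) and (11).

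The third term has mean in $[0,e_L]$. The part $\ell$ of $\ell_{\mathcal Q}$ coming from depth $j$ equals $\iota_{j+1,L}-\iota_{j,L}$ on the quiet strips of that depth and is zero elsewhere. On a strip, it is the logarithm of the ratio of two conditional probabilities of the observed child of $A$: one given $A$ and the depth-$L$ node of $Y$, and one given $A$ alone. Hence $\ell\le\log(5/2)$ and $Pe^{-\ell}\le1$.

Since $x^2\le C(x+e^{-x}-1)$ for $x\le\log(5/2)$, (10) and (13) give $P\ell^2\le CP\ell\le Cn^{-0.35}$. The third term thus has standard deviation at most $CLn^{-0.675}$ and is negligible.

*Step 2: The mean of the label products.* Fix $A\in\mathcal Q$ and use the coordinate $t=\nu\mu([0,y])$. The points of the strip form a unit-rate Poisson process on $[0,\Lambda]$, where $\Lambda=\nu P_X(A)$. Given their positions, the labels are independent with means $g(t)$. Set $g=0$ beyond $\Lambda$. By (2),
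$$\Lambda\ge cn^{0.49},\qquad T\ge n^{0.47},\qquad T/\Lambda\le Cn^{-0.02},\qquad\bar g^2\le C(\log n)^2/\Lambda. \tag{15}$$

Let $\kappa(t)=\mathbb P(\mathrm{Poisson}(t)<T)$, so that $\int_0^\infty\kappa=T$. Given selected points at $t_1<\dots<t_m$, the numbers of other points before $t_1$ and in the successive gaps are independent Poisson variables. A gap of length $x$ has expected weight $W_d(x)$. The multivariate Mecke formula [19, Th. 4.4] therefore gives
$$\mathbb EU_{m,d}=\int_0^\Lambda\kappa(t)\,\mathbb E\prod_{l=0}^{m-1}g(t+S_l)\,dt, \tag{16}$$
where $S_l$ is a random walk with $S_0=0$ and step density $W_d$. By (4), the mean step is $3/(2d+3)$, although the observations have mean spacing one.

For even $m$, we bound $\Delta_{m,d}=|\mathbb EU_{m,d}-\int_0^\Lambda\kappa g^m|$ in two ways.

First, write $S=S_{m-1}$. If $t+S\le\Lambda$, the product in (16) differs from $g(t)^m$ by at most twice the variation of $G_m\circ g$ on $[t,t+S]$. Indeed, if $g$ has one sign there, both numbers lie between the infimum and the supremum of $|g|^m$. If $g$ changes sign, that supremum is itself at most the variation. By (9), integration over $t$ bounds this part of the error by $C\,\mathbb ES\le Cm/(d+1)$.

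The event $t+S>\Lambda$ contributes at most $CT\min(1,m/\Lambda)$. For $t\le\Lambda/2$ this follows from Markov's inequality, and for $t>\Lambda/2$ it follows from $\kappa(t)\le e^{-c\Lambda}$.

Second, the product is at most $[g(t)^2+g(t+S_1)^2]/2$ in absolute value. Also $g^2\le2h^2+2\bar g^2$ and $\int_0^\Lambda h^2dt\le C\nu\tau_A$. So both terms in $\Delta_{m,d}$ are at most $C(\nu\tau_A+T\bar g^2)$ in absolute value. Combining the two bounds,
$$\Delta_{m,d}\le C\min\Big\{\frac m{d+1},\nu\tau_A\Big\}+CT\min(1,m/\Lambda)+CT\bar g^2. \tag{17}$$

Take $(m,d)=(2k,d_k)$, multiply by $c_k/\nu$, and sum over $k$ and $A\in\mathcal Q$. By (12), the first term contributes at most
$$\frac C{\sqrt n}\sum_{k\ge1}\frac{k^{-3/2}}{\sqrt{d_k+1}}\le\frac C{\sqrt{nK}} .$$
By (15) and $|\mathcal Q|\le2n^{0.51}$, the other two contribute $O(n^{-0.51}\log^2n)$.

The same argument applies to the reversed order. Put $\kappa^*(t)=\kappa(t)+\kappa(\Lambda-t)$ and
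$$\phi(x)=\sum_kc_kx^{2k}=\mathrm{kl}\big(\tfrac{1+x}2,\tfrac12\big).$$
We have proved that
$$\sum_{A\in\mathcal Q}\Big|\mathbb E\hat J_A-\frac1\nu\int_0^\Lambda\kappa^*\phi(g)\,dt\Big|\le\frac C{\sqrt{nK}}. \tag{18}$$

*Step 3: Comparison with $J_A$.* We have
$$\phi(g)=\mathrm{kl}(\eta,\bar\eta)+\phi(\bar g)+\phi'(\bar g)h.$$
Integration by parts gives $|\int\kappa^*h\,dt|\le2\nu\tau_A$. Replacing $\phi(g)$ by $\mathrm{kl}(\eta,\bar\eta)$ in (18) therefore costs at most
$$C\sum_{A\in\mathcal Q}\big(T\bar g^2/\nu+|\bar g|\tau_A\big)\le Cn^{-0.51}\log^2n,$$
by (13) and (15).

It remains to replace $\kappa^*$ by $1$. Within $T/2$ of either end of the strip, $|1-\kappa^*|\le e^{-cT}$. Elsewhere $|1-\kappa^*|\le1$.

The averages of $h$ over the two end intervals of length $T/2$ are at most $2\nu\tau_A/T$ in absolute value. By (9), $h$ has downward variation at most $\omega_A$. On $[T/2,\Lambda-T/2]$, both $\sup|h|$ and the total variation of $h$ are therefore at most $C(\nu\tau_A/T+\omega_A)$. Another integration by parts yields
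$$\frac1\nu\int_{T/2}^{\Lambda-T/2}\mathrm{kl}(\eta,\bar\eta)\,dt\le\frac C\nu\int_{T/2}^{\Lambda-T/2}h^2dt\le C\tau_A\Big(\frac{\nu\tau_A}T+\omega_A\Big).$$
By (13) and (15), the sum over $\mathcal Q$ is at most $C(n^{-0.52}+Ln^{-0.7})$. Hence
$$\sum_{A\in\mathcal Q}|\mathbb E\hat J_A-J_A|\le C/\sqrt{nK}. \tag{19}$$

*Step 4: The variance of the correction.* For a square-integrable functional $F$ of a Poisson process with intensity measure $\zeta$, the Poincaré inequality [19, Th. 18.7] states that
$$\operatorname{Var}F\le\int\mathbb E(D_zF)^2\,\zeta(dz),$$
where $D_zF$ is the change caused by adding the point $z$.

The statistic $U_{m,d}$ sums one function of $q=m(2d+1)$ consecutive labels over $T$ starting positions. That function is bounded by $\|w_d\|_1^m$. Inserting a label shifts the later blocks, creates at most $\min(q,T)$ summands, and removes at most as many. It has no effect unless its rank is below $T+q$. Therefore
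$$\operatorname{Var}U_{m,d}\le4\min(q,T)^2\,\|w_d\|_1^{2m}\,(T+q).$$

Summing standard deviations, the terms $k\le K$ of $\Phi_A^\uparrow$ contribute at most $e^{CK^2}\sqrt T$. The terms $k>K$ contribute at most
$$C\sum_kk^{-2}\min(k,T)\sqrt{T+k}\le C\sqrt T\log n.$$
The same holds for $\Phi_A^\downarrow$, so $\operatorname{Var}\hat J_A\le Tn^{-2+o(1)}$. Strips of equal depth are independent, and $2^jT\le2n^{0.98}$. Summing standard deviations over the depths gives
$$\Big(\operatorname{Var}\sum_{A\in\mathcal Q}\hat J_A\Big)^{1/2}\le n^{-0.51+o(1)}. \tag{20}$$
Step 1, (19) and (20) bound all four terms of (14). □

## VII. Lower Bounds

In this section, $\check I_n$ denotes an arbitrary estimator based on $n$ observations. Allowing $n+n_0$ observations changes none of the conclusions.

**THEOREM 4:**

1. Let $P\in\mathcal P(s,M)$ with $s>1/2$ and $V(P)>0$, and let $dP^{(t)}\propto r^t\,dP$. For small $|t|$, these laws lie in a common class $\mathcal P(s',M')$ with $s'>1/2$. Every estimator sequence satisfies
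$$\sup_{a>0}\ \liminf_{n\to\infty}\ \sup_{|t|\le a/\sqrt n}\sqrt n\,\mathbb E_{P^{(t)}}\big|\check I_n-I(P^{(t)})\big|\ge\sqrt{2V(P)/\pi},$$
and $\tilde I_n$ attains equality.
2. For $s\le1/2$, every estimator satisfies $\sup_{\mathcal P(s,M)}\mathbb E|\check I_n-I|\ge cn^{-s}(\log n)^{-3}$. This remains true with $\psi=0$.
3. Consider the laws with uniform marginals and $1/4\le r\le2$ for which each variable is stochastically increasing in the other. Their minimax absolute risk is at least an absolute constant $c>0$ for every $n$.

### A. Proof of Theorem 4

*Part 1.* Put $z_t=Pr^t$, $u_t(x)=\mathbb E[r^t\mid X=x]$ and $v_t(y)=\mathbb E[r^t\mid Y=y]$. The density ratio of $P^{(t)}$ is $r_t=z_tr^{1+t}/(u_tv_t)$, so $r_te^{(1+t)\psi}$ is TP2.

Jensen's inequality gives $u_t\ge u_s^{-|t|/s}$, and likewise for $v_t$. For fixed $s'\in(1/2,s)$,
$$P^{(t)}r_t^{s'}=z_t^{s'-1}P\big[r^{s'+t(1+s')}(u_tv_t)^{-s'}\big].$$
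Since $Pu_s=Pv_s=Pr^s\le M$, Hölder's inequality bounds this uniformly for small $|t|$.

The family $P^{(t)}$ is exponential, with Fisher information $V(P)$ at zero. Moreover,
$$I(P^{(t)})=P^{(t)}\iota+D(P^{(t)}\|P)-D(P^{(t)}_X\|P_X)-D(P^{(t)}_Y\|P_Y)=I+tV(P)+O(t^2),$$
because all three divergences are $O(t^2)$. The local asymptotic minimax theorem [20, Th. 8.11] bounds the risk below by that of a centered normal variable. Its variance is the squared derivative divided by the Fisher information, which is $V(P)$.

Finally, $\log r_t\to\iota$ in probability, with uniformly bounded exponential moments under $P^{(t)}$. Hence $V(P^{(t)})\to V(P)$, and Theorem 3 with Lyapunov's central limit theorem gives equality.

*Part 2.* Let $k=\lfloor n^{1-s}\rfloor$ and $\epsilon=n^{-s}/4$. Given a law $q$ on $\{1,\dots,k\}$, let $X=Y$ equal $0$ with probability $1-\epsilon$ and equal $i$ with probability $\epsilon q_i$. This law is TP2, and $Pr^s\le1+\epsilon^{1-s}k^s\le2$. Its MI is $\epsilon H(q)$ plus a known constant.

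From $k$ draws of $q$ one can simulate $n$ draws of this law, except with probability $e^{-ck}$. Thus an MI estimator with risk $\varrho$ gives, after clipping to $[0,\log k]$, an entropy estimator with mean squared error at most
$$(\varrho/\epsilon)\log k+e^{-ck}\log^2k.$$
By [16, Th. 1], the minimax mean squared error for entropy from $k$ draws on $k$ symbols is at least $c/\log^2k$. The claim follows.

*Part 3.* Let $N$ be a multiple of four. Let $\chi$ equal an independent random sign on each cell of the $N\times N$ grid inside $[1/4,3/4]^2$, and zero elsewhere. Set
$$r_0=1+\tfrac12(1-2x)(1-2y),\qquad r_\chi=r_0+\tfrac1{16}\chi\sin(2\pi Nx)\sin(2\pi Ny).$$
These densities have uniform marginals and values in $[1/4,2]$.

Under $r_0$, the conditional distribution function of $Y$ has $x$-derivative $-y(1-y)$, which is at most $-3/16$ on $[1/4,3/4]$. The perturbation of that function vanishes for other $y$ and is $1/8$-Lipschitz in $x$. Hence stochastic monotonicity holds, and by symmetry it holds in both directions.

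Strong convexity of $x\log x$ on $(0,2]$ gives $I(r_\chi)-I(r_0)\ge2^{-14}-O(1/N)$ for every $\chi$. However, the sample density averaged over $\chi$ equals that under $r_0$ whenever the observations occupy distinct cells. For fixed $n$, the total variation distance between the two sample laws therefore tends to zero as $N\to\infty$. The minimax risk is at least $2^{-15}$. □

## VIII. Concluding Comments

Under a one-sided bound on local dependence and a moment of order $s>1/2$, ranks estimate bivariate MI as accurately, to first order, as the average of the true information density. The moment condition says that the Rényi divergence of $P$ from $Q$ is finite for some order above $3/2$.

Three limitations remain. The results concern scalar $X$ and $Y$. At $s=1/2$ the rate is determined only up to logarithms, and efficiency is unresolved. The exponents in the edge correction were chosen for the proof, and no claim is made about its performance at moderate sample sizes.

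## Appendix I: Proof of Lemma 2

The following inequality says that the conditional laws of a TP2 pair can move quickly only if the density ratio is large.

**LEMMA 4:** Let $P$ have continuous marginals and a TP2 ratio $r$. Partition the $X$-axis into consecutive intervals with positive masses $p_1,\dots,p_N$. Let $v_k$ be the total variation distance between the conditional laws of $Y$ given intervals $k$ and $k+1$, and put $v_N=0$. For $0<\gamma<1$,
$$\sum_kp_k^{1-\gamma}v_k^\gamma\le C_\gamma\,Pr^\gamma ,$$
where $C_\gamma$ depends only on $\gamma$.

*Proof:* Let $F_k$ be the conditional distribution functions. By the monotone likelihood ratio property, $F_k-F_{k+1}$ is a concave function of $H=(F_k+F_{k+1})/2$. It vanishes at $H=0$ and $H=1$, and its maximum is $v_k$. Thus $F_k-F_{k+1}\ge v_k\min(H,1-H)$, which gives
$$\begin{aligned}F_{k+1}&\le e^{-v_k/2}F_k&&\text{where }F_k\le\tfrac12,\\ 1-F_k&\le e^{-v_k/2}(1-F_{k+1})&&\text{where }F_{k+1}\ge\tfrac12.\end{aligned} \tag{21}$$

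Assign interval $k$ to group $\lfloor v_1+\dots+v_{k-1}\rfloor$. The groups are $0,\dots,b^*$, and none is empty because $v_k\le1$. Let $\alpha_b$ be the mass of group $b$. Within a group $\sum v_k\le2$, so Hölder's inequality gives
$$\sum_kp_k^{1-\gamma}v_k^\gamma\le2^\gamma\Sigma,\qquad\Sigma:=\sum_b\alpha_b^{1-\gamma}. \tag{22}$$

For $1\le a\le b^*$, let $m_a$ be the smallest median of the first conditional law in group $a$. Put $m_0=-\infty$, $m_{b^*+1}=\infty$ and $E_a=(m_a,m_{a+1}]$. Write $q(a|b)=\mathbb P(Y\in E_a\mid X\in\text{group }b)$.

For $b>a$, iterating (21) at $m_{a+1}$ bounds $q(a|b)$ by $\frac12e^{-(b-a-2)/2}$. For $b<a$, iterating it at $m_a$ gives the bound $\frac12e^{-(a-b-1)/2}$. In all cases,
$$q(a|b)\le2e^{-|a-b|/2}. \tag{23}$$
The indices with $|a-b|>8$ therefore carry less than half of the conditional mass. So some $a(b)$ with $|a(b)-b|\le8$ has $q(a(b)|b)\ge1/34$.

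Let $\xi_b=P_Y(E_{a(b)})$. Jensen's inequality on the disjoint rectangles $\{\text{group }b\}\times E_{a(b)}$ gives
$$\sum_b\alpha_b\xi_b^{-\gamma}\le34^2\int r^{1+\gamma}dQ=34^2\,Pr^\gamma .$$
Each $a$ is chosen at most 17 times. Subadditivity of $x^{1-\gamma}$ and (23) give
$$\sum_b\xi_b^{1-\gamma}\le17\sum_a\sum_b\big(\alpha_bq(a|b)\big)^{1-\gamma}\le C_\gamma\Sigma .$$
By Hölder's inequality,
$$\Sigma\le\Big(\sum_b\alpha_b\xi_b^{-\gamma}\Big)^{1-\gamma}\Big(\sum_b\xi_b^{1-\gamma}\Big)^\gamma\le C_\gamma(Pr^\gamma)^{1-\gamma}\Sigma^\gamma .$$
Since $\Sigma$ is finite, $\Sigma\le C_\gamma Pr^\gamma$. Now use (22). □

*Proof of Lemma 2:* Let $P^+$ have density proportional to $re^\psi$. This density is within a factor $e^{\pm M}$ of $r$, and its marginal densities lie in $[e^{-M},e^M]$. Hence $P^+$ is TP2, and its ratio has a $\gamma$th moment bounded in terms of $M$.

Let $q_0,q_1$ be the conditional densities of $Y$ given $A_0,A_1$ under $P^+$, and put $v_A=\frac12\|q_0-q_1\|_1$. Lemma 4, applied to the nodes of depth $j+1$, gives
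$$\sum_{\operatorname{depth}A=j}v_A^\gamma\le C_\gamma2^{j(1-\gamma)} .$$

Under $P$, the conditional densities are proportional to $q_a(y)e^{-\psi(x_0,y)-\epsilon_a(y)}$, with $0\le\epsilon_a\le\omega_A$. These two functions have integrals at least $e^{-M}$ and $L_1$ distance at most $2v_A+\omega_A$. After normalization, their distance is at most $C(v_A+\omega_A)$.

Now $\int|h|\,d\mu$ equals $2\bar\eta(1-\bar\eta)P_X(A)$ times that distance. Hence $\rho_A\le C2^{-j}(v_A+\omega_A)$. Since $\sum_{\operatorname{depth}A=j}\omega_A^\gamma\le M^\gamma2^{j(1-\gamma)}$, the lemma follows. □

## Appendix II: Proof of Lemma 3

Fix an integer $k\ge1$. We first construct a step function $\eta'$ with at most $3k$ jumps such that
$$\int\mathrm{kl}(\eta,\eta')\,d\mu\le C\rho_A/k^2. \tag{24}$$

With $\theta$ as in (8), let $\eta^*=1/(1+e^{-\theta})$. This function is nondecreasing, and $|\eta^*-\eta|\le\omega_A$. Hence $\int|\eta^*-\bar\eta|\,d\mu\le\rho_A$.

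Where $\eta^*\ge\bar\eta$, write $\eta^*=\bar\eta+(1-\bar\eta)\sin^2a$ with $a\in[0,\pi/2]$. Round $a$ down to $a'\in\{i\pi/(2k):0\le i<k\}$, and call the resulting value $\eta^\circ$. We have
$$\sin^2a-\sin^2a'=\sin(a-a')\sin(a+a')\le(\pi/k)\sin a\cos a' ,$$
and therefore
$$\frac{(\eta^*-\eta^\circ)^2}{\eta^\circ(1-\eta^\circ)}\le\frac{C|\eta^*-\bar\eta|}{k^2}. \tag{25}$$
Round symmetrically where $\eta^*<\bar\eta$. Then $\eta^\circ$ is monotone, has at most $2k$ jumps, and satisfies (25) everywhere.

Round $\psi_A$ down to a multiple $\psi^\circ$ of $\omega_A/k$, taking $\psi^\circ=0$ if $\omega_A=0$. Put $\Gamma_u(x)=x/(x+e^u(1-x))$. Then $\eta=\Gamma_{\psi_A}(\eta^*)$, and we define $\eta'=\Gamma_{\psi^\circ}(\eta^\circ)$. For $u\in[0,M]$,
$$|\partial_x\Gamma_u|\le C,\qquad |\partial_u\Gamma_u|\le Cx(1-x),\qquad \Gamma_u(1-\Gamma_u)\ge cx(1-x).$$
Consequently,
$$\mathrm{kl}(\eta,\eta')\le\frac{(\eta-\eta')^2}{\eta'(1-\eta')}\le\frac{C(|\eta^*-\bar\eta|+\omega_A^2)}{k^2}.$$
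Since $\omega_A\le M$, this proves (24).

If $\eta'$ is constant on the interior of a $Y$-node $B$, then
$$\sum_{B'\subset B}\delta_{A\times B'}=\min_{u\in[0,1]}\int_B\mathrm{kl}(\eta,u)\,d\mu\le\int_B\mathrm{kl}(\eta,\eta')\,d\mu .$$
The maximal such nodes are disjoint, and at most $3kL$ other nodes have depth less than $L$. Hence
$$b_A\le C\rho_A/k^2+3kL\lambda\le C(\rho_A/k^2+k\beta).$$
If $\rho_A\ge\beta$, the choice $k=\lceil(\rho_A/\beta)^{1/3}\rceil$ gives $b_A\le C\beta^{2/3}\rho_A^{1/3}$. If $\rho_A<\beta$, use $b_A\le J_A\le C\rho_A$. Each bound implies the claim in its range. □

## Appendix III: Proof of Corollary 1

Along regular pilots, if $j=j_n\to\infty$, the mesh of the depth-$j$ grid tends to zero. The cell averages $e^{\iota_{j,j}}$ then converge to $r$ in $L_1(Q)$.

*Part 1.* Take $j=\lfloor0.1\log_2n\rfloor$. Let $\hat V_n$ be the $P_n$-variance of the function equal to $\log(4^jP_n(R))$ on each grid cell $R$.

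With probability tending to one, all of the at most $n^{0.2}$ cells satisfy $|P_n(R)-P(R)|\le n^{-0.4}$. For $i=1,2$, replacing $P_n$ by $P$ in $\sum_RP_n(R)\log^i(4^jP_n(R))$ then costs $O(n^{-0.2}\log^2n)$.

By (2), $\log(4^jP(R))=\iota_{j,j}+o(1)$ uniformly. The bound $Qe^{(1+s)\iota_{j,j}}\le M$ gives uniform integrability, so $P\iota_{j,j}^i\to P\iota^i$. Hence $\hat V_n\to V(P)$ in probability, and Theorem 3 applies.

*Part 2.* Take $j=\lfloor0.49\log_2n\rfloor$. Fatou's lemma and data processing give $P\iota_{j,j}\to I$. Thus the windows outside $\mathcal R_j$, which include all windows of quiet nodes, carry total information $o(1)$. Also $|\mathcal R_j|\lambda\to0$.

By Lemma 1 and (5), the first three terms of (14) tend to zero in $L_1$, and $\sum_{\mathcal Q}J_A\to0$. Formulas (16) and (20) use neither condition of Definition 1. The former gives $\sum_{\mathcal Q}|\mathbb E\hat J_A|\le CLn^{-0.02}$, so with (20) the fourth term also tends to zero. Finally, $P_n\iota\to I$ in $L_1$. □
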